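\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The cost of gradual concessions]{The cost of gradual concessions in projected gradient bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the bargaining model of Pinheiro, Pinto, Xanthopoulos and Yannacopoulos, two risk averse agents approach a common price by revising their beliefs step by step. We ask how much further an agent ends up from her initial belief than she would by conceding the same price at once. For the quadratic deviation, we prove that successive least revisions lose a factor of at most $e=2.718\ldots$, provided that no state removed by the projection onto the simplex is later restored. The bound is independent of the number of states, the claim, the concave utility and the step sizes. It applies to every orbit of the bargaining scheme on which the positivity constraints do not bind, and shows that no agreement can divide the deviations of both agents by more than $e$. The constant is optimal for these orbits. Stepwise revision is free of loss for every claim exactly when the utility is exponential.
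\end{abstract}

\maketitle

\section{Introduction}

A buyer and a seller who disagree on the value of a contingent claim may close the gap by revising the probabilities that they assign to the future states of the world. Pinheiro, Pinto, Xanthopoulos and Yannacopoulos \cite{PPXY} model such a negotiation in two ways. The first is a static problem, which selects the agreement closest to the initial beliefs. The second is a projected gradient dynamical system, built on the same principle of least deviation. In the dynamical system, however, each revision is measured from the belief of the previous period. The most useful direction of revision turns as the price moves, so the sum of the steps need not be economical. The aim of this paper is to find out how much is lost.

Related pricing mechanisms appear in \cite{BPPXY,KXY}, and variational bargaining schemes were developed in \cite{APXY1,APXY2}. To our knowledge, these works do not compare the outcome of stepwise revision with that of a single revision. A first estimate comes from convex analysis. Each agent turns out to follow Moreau's catching-up algorithm \cite{Moreau} for a decreasing family of convex sets. Fej\'er monotonicity \cite[Ch.~5]{BC} then bounds the loss in squared distance by a factor of $4$, and for arbitrary convex sets this cannot be improved. The analogous estimate for gradient descent is used by Wu, Bartlett, Telgarsky and Yu \cite{WBTY} to compare gradient and regularization paths. More recently, Wei, Zhu and Xia \cite{WZX} found the sharp constant in a converse comparison for projected gradient descent on smooth convex functions, in which the displacement is fixed and the objective values are compared. For the length of descent trajectories, see \cite{GBR}.

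We show that for risk averse agents with a quadratic deviation function the right constant is $e$. Our hypothesis on the trajectory is that a state removed by the projection onto the simplex is not restored later. This holds, in particular, when the beliefs stay in the interior of the simplex. Under this hypothesis, an agent who concedes by successive least revisions deviates at most $e$ times as much as her final price requires (Theorem \ref{main}). For the orbits of the schemes of \cite{PPXY} that we call regular, it follows that the outcome is Pareto efficient up to the factor $e$ (Theorem \ref{two}). The constant cannot be lowered, even for interior orbits. By contrast, no constant relates the outcome to the minimum of the static problem over \emph{all} prices (Theorem \ref{sharp}). Finally, the loss vanishes for all claims if and only if the utility is exponential (Theorem \ref{cara}).

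The upper bound is a weighted combination of inequalities valid along the trajectory, in the spirit of performance estimation \cite{DT}. Risk aversion enters through a monotonicity property of the utility vector in the classical Helmert basis. A lattice operation in the same basis controls the effect of the boundary of the simplex.

Section \ref{setting} recalls the model. Section \ref{prelim} reduces the dynamics to the concessions of a single agent and collects some facts about the simplex. The upper bound and its optimality are the subject of Section \ref{cost}, and exponential utilities are treated in Section \ref{exp}. Two technical constructions are left to the appendices.

\section{Problem formulation}\label{setting}

Let $\Delta^K$ be the unit simplex of $\R^K$, let $\Dcal=\Delta^K\times\Delta^K$, and let $F\in\R^K$ be the non-constant payoff of a claim sold by agent $A$ to agent $B$. Agent $\beta\in\{A,B\}$ has wealth $w_\beta$, risk level $r_\beta\ge0$ and utility $U_\beta:\R\to\R$. As in \cite{PPXY}, all utilities satisfy the Inada conditions: they are $C^1$, strictly increasing and strictly concave, with $U_\beta(0)=0$, $U_\beta'(-\infty)=\infty$ and $U_\beta'(\infty)=0$. The reservation price $P_\beta(Q)$ under the belief $Q\in\Delta^K$ solves
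\begin{equation}\label{price}
E_Q\left[U_\beta(w_\beta+\ell_\beta P_\beta-\ell_\beta F)\right]=U_\beta(w_\beta)-r_\beta,\qquad \ell_A=1,\quad \ell_B=-1 .
\end{equation}
An \emph{agreement} is a pair $(Q_A,Q_B)\in\Dcal$ with $P_A(Q_A)\le P_B(Q_B)$. We assume that the initial beliefs $(Q_A^0,Q_B^0)$ are not an agreement.

Throughout, deviations are measured by $\psi(Q,Q')=\frac12\|Q-Q'\|^2$, the function used in the examples of \cite{PPXY}. Given a bargaining weight $\lambda\in[0,1]$, put $\lambda_A=\lambda$ and $\lambda_B=1-\lambda$. The static problem is to minimize
\begin{equation}\label{static}
J(Q_A,Q_B)=\lambda_A\psi(Q_A,Q_A^0)+\lambda_B\psi(Q_B,Q_B^0)
\end{equation}
over all agreements.

To describe the dynamics, fix $\epsilon>0$ and a strictly convex $C^1$ function $\Phi:\R\to\R$ with its minimum at $0$. For old beliefs $x=(Q_A,Q_B)$ and new beliefs $x'=(Q_A',Q_B')$, write $P_\beta'=P_\beta(Q_\beta')$ and $\bar P=\lambda_AP_A(Q_A)+\lambda_BP_B(Q_B)$. The two penalized functionals of \cite[Section 4]{PPXY} are
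\begin{align*}
L_P(x',x)&=\sum_\beta\lambda_\beta\psi(Q_\beta',Q_\beta)+\frac1\epsilon\Phi(P_B'-P_A'),\\
L_P^\lambda(x',x)&=\sum_\beta\lambda_\beta\psi(Q_\beta',Q_\beta)+\frac1\epsilon\Phi(P_B'-\bar P)+\frac1\epsilon\Phi(\bar P-P_A').
\end{align*}
With $L$ equal to either of them and $0<\alpha\le1$, the bargaining scheme is
\begin{equation}\label{scheme}
x(t+1)=(1-\alpha)x(t)+\alpha\,\Pi_\Dcal\left[x(t)-\nabla_1L(x(t+1),x(t))\right],
\end{equation}
starting from $x(0)=(Q_A^0,Q_B^0)$. Here $\nabla_1$ is the gradient in the first argument, and $\Pi_\Dcal$ applies the Euclidean projection $\Pi$ onto $\Delta^K$ to each of the two components. We write $P_\beta(t)=P_\beta(Q_\beta(t))$.

Let $\one=(1,\dots,1)$. Recall that $\Pi(v)$ is the unique point of $\Delta^K$ of the form
\begin{equation}\label{kkt}
\Pi(v)=v-M\one+Z,\qquad M\in\R,\quad Z\ge0,\quad \ip{Z}{\Pi(v)}=0 .
\end{equation}
Equivalently, $\Pi(v)=(v-M\one)^+$. We say that the projection \emph{removes} the state $k$ if $Z_k>0$. When no state is removed, $\Pi(v)$ is the orthogonal projection of $v$ onto the affine hull of $\Delta^K$.

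A \emph{regular orbit} is a sequence $x(t)\in\Dcal$ satisfying one of the following conditions.
\begin{itemize}
\item[(R1)] Equation \eqref{scheme} holds with $\Pi_\Dcal$ replaced by the orthogonal projection onto the affine hull of $\Dcal$.
\item[(R2)] Equation \eqref{scheme} holds with $\alpha=1$, and a state removed from an agent's belief keeps probability zero for that agent at all later times.
\end{itemize}
Condition (R1) covers every solution of \eqref{scheme} in which no state is removed. The affine projection is also the explicit formula for $\Pi_\Dcal$ given in \cite[Section 4]{PPXY}. We will not use any convexity of the prices as functions of the beliefs, nor uniqueness of the solution of \eqref{scheme}.

\section{Preliminary results on concessions and on the simplex}\label{prelim}

\subsection{Concession paths}

The two agents can be treated together. Fix $\beta$ and set
\[
\pi=\pi_\beta=-\ell_\beta P_\beta,\qquad X=-\ell_\beta F,\qquad V(z)=U_\beta(w_\beta+z)-U_\beta(w_\beta)+r_\beta .
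\]
For either agent, conceding means increasing $\pi$. While working with one agent, we label the states so that $X_1\le\dots\le X_K$. Let $u(p)\in\R^K$ have components $u_k(p)=V(X_k-p)$. Equation \eqref{price} reads $\ip{u(\pi(Q))}{Q}=0$, and the beliefs under which the agent accepts the level $p$ form the convex set
\[
\Acal(p)=\{Q\in\Delta^K:\pi(Q)\ge p\}=\{Q\in\Delta^K:\ip{u(p)}{Q}\ge0\}.
\]
Since $V$ is increasing and concave, for $p\le p'$ we have
\begin{equation}\label{order}
u(p')\le u(p),\qquad u_k(p)\ \text{ and }\ u_k(p')-u_k(p)\ \text{ are non-decreasing in }k .
\end{equation}
Implicit differentiation gives
\begin{equation}\label{grad}
\nabla\pi(Q)=\frac{u(\pi(Q))}{E_Q[V'(X-\pi(Q))]}
\end{equation}
up to a multiple of $\one$, which does not affect any of the projections. We write $v^\circ$ for the orthogonal projection of $v\in\R^K$ onto $\one^\perp$. Note that $u(p)^\circ\ne0$.

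A \emph{concession path} is a sequence $Q_0,\dots,Q_N\in\Delta^K$ such that
\begin{equation}\label{path}
Q_n=\Pi\left(Q_{n-1}+\theta_nu(p_n)\right),\qquad p_n=\pi(Q_n),\qquad\theta_n\ge0 .
\end{equation}
The next lemma shows that each of its steps is a least revision.

\begin{lemma}\label{step}
Let $Q,Q'\in\Delta^K$ satisfy $Q'=\Pi(Q+\theta u(p'))$, where $p'=\pi(Q')$. If $\theta\le0$, then $p'\le\pi(Q)$. If $\theta\ge0$, then $p'\ge\pi(Q)$, strictly unless $Q'=Q$, and $Q'$ is the point of $\Acal(p')$ nearest to $Q$.
\end{lemma}

\begin{proof}
As $\ip{u(p')}{Q'}=0$, the variational inequality for $\Pi$ gives
\[
\ip{Q-Q'}{Y-Q'}\le-\theta\ip{u(p')}{Y}\qquad\text{for all }Y\in\Delta^K .
\]
Taking $Y=Q$ proves the statements on prices, and taking $Y\in\Acal(p')$ proves the last one.
\end{proof}

Conversely, by the Kuhn--Tucker conditions, successive nearest points of non-empty sets $\Acal(p_1)\supset\dots\supset\Acal(p_N)$, with $\pi(Q_0)\le p_1\le\dots\le p_N$, form a concession path.

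\begin{lemma}\label{orbit}
Along a regular orbit, the beliefs of each agent form a concession path in which removed states keep probability zero. Moreover,
\[
P_B(t)\le P_B(t+1)\le P_A(t+1)\le P_A(t)\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
Write $x=x(t)$ and $x'=x(t+1)$. The $\beta$-component of $\nabla_1L(x',x)$ is
\[
\lambda_\beta(Q_\beta'-Q_\beta)+\epsilon^{-1}\Phi'(d_\beta)\nabla\pi_\beta(Q_\beta'),
\]
where $d_A=d_B=P_B'-P_A'$ if $L=L_P$, while $d_A=\bar P-P_A'$ and $d_B=P_B'-\bar P$ if $L=L_P^\lambda$. In case (R1) the scheme becomes
\begin{equation}\label{affine}
Q_\beta'-Q_\beta=-\kappa_\beta\,\Phi'(d_\beta)\,\nabla\pi_\beta(Q_\beta')^\circ,\qquad\kappa_\beta=\frac{\alpha}{\epsilon(1+\alpha\lambda_\beta)} .
\end{equation}
In case (R2), \eqref{kkt} gives the same formula with an additional term of the form $(Z-M\one)/(1+\lambda_\beta)$. By \eqref{grad} and \eqref{kkt}, in both cases $Q_\beta'=\Pi(Q_\beta+\theta u(\pi_\beta(Q_\beta')))$ for a number $\theta$ with the sign of $-d_\beta$. This projection removes no state in case (R1), and the same states as \eqref{scheme} in case (R2).

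Assume inductively that $P_B(t)\le P_A(t)$. If $L=L_P$ and $d_\beta>0$, Lemma \ref{step} gives $P_B'\le P_B(t)\le P_A(t)\le P_A'$, a contradiction. If $L=L_P^\lambda$ and $d_B>0$, it gives $P_B'\le P_B(t)\le\bar P$, again a contradiction, and $d_A>0$ is excluded in the same way. Hence $d_A,d_B\le0$. It follows that $P_B'\le P_A'$ and that $\theta\ge0$ for both agents. Lemma \ref{step} gives the remaining inequalities.
\end{proof}

\subsection{Projected rays and Helmert coordinates}

We will interpolate each step by the projection of a ray. Such curves are known to be piecewise linear, see for instance \cite{GMP}. We need the following description.

\begin{lemma}\label{ray}
Let $Q\in\Delta^K$ and $u\in\R^K$. For $\tau\ge0$ write, as in \eqref{kkt},
\[
Q(\tau)=\Pi(Q+\tau u)=Q+\tau u-M(\tau)\one+Z(\tau).
\]
Then $M$ and $Z$ are continuous and piecewise linear, and each $Z_k$ is non-decreasing. Consequently, for all but finitely many $\tau$,
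\begin{equation}\label{flow}
\dot Q=u-\dot M\one+\nu,\qquad\nu\ge0,
\end{equation}
and if $\nu_k(\tau)>0$, then $Q_k(\tau)=\dot Q_k(\tau)=0$ and $Z_k(\tau')>0$ for all $\tau'\ge\tau$.
\end{lemma}

\begin{proof}
The equation $\sum_k(Q_k+\tau u_k-M)^+=1$ gives
\[
M(\tau)=\max_{\emptyset\ne I\subset\{1,\dots,K\}}\frac1{|I|}\Big(\sum_{k\in I}(Q_k+\tau u_k)-1\Big).
\]
Thus $M$ is convex and piecewise linear, with $M(0)=0$. The function $Z_k=(M-Q_k-\tau u_k)^+$ is convex, non-negative and zero at $\tau=0$, so it is non-decreasing. Put $\nu=\dot Z$. If $\nu_k(\tau)>0$ at some $\tau>0$, then $Z_k>0$, and hence $Q_k(\cdot)=0$, in a neighborhood of $\tau$.
\end{proof}

The Helmert basis \cite{Lancaster} is the orthonormal basis of $\one^\perp$ given by
\[
f_j=\frac{(0,\dots,0,-(K-j),1,\dots,1)}{\sqrt{(K-j)(K-j+1)}},\qquad j=1,\dots,K-1,
\]
with the negative entry in position $j$. Put $H_jv=\ip{f_j}{v}$. For $v,w\in\one^\perp$ define
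\[
v\wedge w=\sum_j\min\{H_jv,H_jw\}\,f_j .
\]

\begin{lemma}\label{helmert}
The following hold for all $j$ and $k$.
\begin{itemize}
\item[(i)] If $u$ has non-decreasing components, then $H_ju\ge0$, and the velocity \eqref{flow} satisfies $H_j\dot Q\ge0$.
\item[(ii)] For $v,w\in\one^\perp$, we have $(v\wedge w)_k\le\max\{v_k,w_k\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim is clear. If $\nu_j=0$, then $\dot Q_j=u_j-\dot M\le\dot Q_k$ for every $k>j$, so $H_j\dot Q\ge0$. If $\nu_j>0$, then $\dot Q_j=0$ and $u_j<\dot M$. For $k<j$, the number $\dot Q_k$ is then either $0$ or $u_k-\dot M<0$. The components of $\dot Q$ sum to zero, so $\sum_{k>j}\dot Q_k\ge0$, and again $H_j\dot Q\ge0$.

(ii) By symmetry we may assume that $k=K$ or $H_kv\le H_kw$. Then $v-v\wedge w$ is a non-negative combination of the vectors $f_j$ with $j\ne k$, and each of these has a non-negative $k$-th component.
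\end{proof}

\section{The deviation accumulated by the bargaining scheme}\label{cost}

We first prove the estimate for one agent, then apply it to \eqref{scheme}, and finally show that it is optimal.

\subsection{The bound for concession paths}

\begin{theorem}\label{main}
Let $Q_0,\dots,Q_N$ be a concession path such that every state removed in one of the steps \eqref{path} has probability zero under $Q_N$. Then
\[
\|Q_N-Q_0\|^2\le e\,\|Y-Q_0\|^2\qquad\text{for every }Y\in\Acal(p_N).
\]
\end{theorem}

\begin{proof}
We may assume that $\sum_n\theta_n>0$. Multiplying $V$ by a positive constant does not change $\pi$, so we may rescale $V$ and the $\theta_n$ to have $\sum_n\theta_n=e$. Join $Q_{n-1}$ to $Q_n$ by the curve $\Pi(Q_{n-1}+\tau u(p_n))$, $0\le\tau\le\theta_n$, and concatenate these curves into a path $Q(\tau)$, $0\le\tau\le e$. On the $n$-th piece, \eqref{flow} shows that $\ip{u(p_n)}{Q(\tau)}$ has derivative $\|\dot Q\|^2$. This function vanishes at the end of the piece, so it is non-positive throughout.

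We now count time backwards and put
\[
R(s)=Q_N-Q(e-s),\qquad D=R(e)=Q_N-Q_0,\qquad W=Q_N-Y .
\]
Let $v(s)$ be the vector $u(p_n)$ in use at time $e-s$. By Lemma \ref{ray} and the hypothesis, outside a finite set of times,
\begin{equation}\label{Rprime}
R'(s)-v(s)-\nu(s)\in\R\one,\qquad\nu(s)\ge0,
\end{equation}
and $\nu_k(s)>0$ only if both $Q(e-s)$ and $Q_N$ vanish at $k$. The levels $p_n$ are non-decreasing, so \eqref{order} and Lemma \ref{helmert}(i) give three properties:
\begin{itemize}
\item[(a)] each component of $v(s)$ is non-decreasing in $s$, and $v(s)\ge u(p_N)$;
\item[(b)] each $H_jv(s)$ is non-negative and non-increasing in $s$;
\item[(c)] $0\le H_jR(s)\le H_jD$.
\end{itemize}
Finally, set
\[
\rho(s)=1-\frac1{\max\{s,1\}},\qquad\bar\rho=\rho(e)=1-\frac1e,\qquad\bar v=\int_0^1v(s)\,ds .
\]
We will estimate $\ip{\bar v}{W}$ from both sides.

\emph{Step 1: the estimate from above.} Let $\phi(s)=\ip{v(s)}{Q_N}$, which is non-decreasing by (a). Since $\ip{\nu}{R}=0$ and $\ip{v(s)}{Q(e-s)}\le0$, we get from \eqref{Rprime} that $\ip{R'}{R}\ge\phi$. The weight $g=\bar\rho-\rho$ is non-negative, has integral $1$ over $[0,e]$, and is smaller than $1$ on $[0,1]$. Hence
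\[
\int_0^eg\phi\,ds-\int_0^1\phi\,ds=\int_0^e\left(g-1_{[0,1]}\right)\left(\phi-\phi(1)\right)ds\ge0 .
\]
Moreover $\ip{\bar v}{Y}\ge\ip{u(p_N)}{Y}\ge0$ by (a). Therefore
\begin{equation}\label{above}
\ip{\bar v}{W}\le\int_0^1\phi\,ds\le\int_0^e(\bar\rho-\rho)\ip{R'}{R}\,ds .
\end{equation}

\emph{Step 2: the estimate from below.} Define vectors in $\one^\perp$ by
\[
S(\sigma)=\big(\rho(\sigma)R(\sigma)\big)\wedge W,\qquad
\zeta(s)=\frac We-\frac{\rho(s)}{s}R(s)+\int_{\max\{s,1\}}^eS(\sigma)\frac{d\sigma}{\sigma^2}.
\]
Suppose that $\nu_k(s)>0$. Then $R_k(s)=0$. Since $Q_N$ vanishes at $k$, we also have $W_k\le0$ and $R_k(\sigma)\le0$ for every $\sigma$. Lemma \ref{helmert}(ii) gives $S_k(\sigma)\le0$, and so $\zeta_k(s)\le0$. Thus $\ip{\nu}{\zeta}\le0$, and \eqref{Rprime} yields
\begin{equation}\label{test}
\ip{R'}{\zeta}\le\ip{v}{\zeta}=\sum_jH_jv\,H_j\zeta .
\end{equation}
For $1\le b\le e$, Fubini's theorem gives
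\[
\int_0^b\zeta\,ds=\frac beW+\int_1^b(S-\rho R)\frac{d\sigma}{\sigma}+b\int_b^eS\,\frac{d\sigma}{\sigma^2}.
\]
Using $H_jS\le\rho H_jR$ in the first integral on the right and $H_jS\le H_jW$ in the second, we obtain
\begin{equation}\label{partial}
\int_0^bH_j\zeta\,ds\le H_jW,\qquad1\le b\le e .
\end{equation}
The vector $\zeta$ is constant on $(0,1]$. In the integral $\int_0^eH_jv\,H_j\zeta\,ds$ we may therefore replace $H_jv$ on $[0,1]$ by its mean $H_j\bar v$. By (b), the resulting step function is a non-negative combination of indicators $1_{[0,b]}$ with $1\le b\le e$, and the coefficients sum to $H_j\bar v$. By \eqref{partial}, the integral is at most $H_j\bar v\,H_jW$. Summing over $j$ and using \eqref{test}, we get
\begin{equation}\label{below}
\int_0^e\ip{R'}{\zeta}\,ds\le\ip{\bar v}{W}.
\end{equation}

\emph{Step 3: combining the estimates.} We have $R(0)=0$ and $\rho(s)/s=\rho(1-\rho)$, and $\rho'(s)=s^{-2}$ for $s>1$. Hence
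\[
\int_0^e\ip{R'}{\zeta}\,ds=\frac1e\ip DW-\int_0^e\rho(1-\rho)\ip{R'}{R}\,ds+\int_1^e\ip RS\rho'\,ds .
\]
Together with \eqref{above} and \eqref{below}, and after an integration by parts, this gives
\begin{align*}
\frac1e\ip DW+\int_1^e\ip RS\rho'\,ds&\le\int_0^e(\bar\rho-\rho^2)\ip{R'}{R}\,ds\\
&=\frac{\bar\rho}{2e}\|D\|^2+\int_1^e\rho\|R\|^2\rho'\,ds .
\end{align*}
By the definition of $S$ and by (c),
\[
\ip{R}{\rho R-S}=\sum_jH_jR\,(\rho H_jR-H_jW)^+\le\sum_jH_jD\,(\rho H_jD-H_jW)^+ .
\]
It follows that
\[
\frac1e\ip DW-\frac{\bar\rho}{2e}\|D\|^2\le\sum_j\int_0^{\bar\rho}H_jD\,(zH_jD-H_jW)^+dz\le\frac12\|\bar\rho D-W\|^2 .
\]
Expanding the square and using $\bar\rho+1/e=1$, we find $2\ip DW\le\bar\rho\|D\|^2+\|W\|^2$. This is the inequality $\|D\|^2\le e\|D-W\|^2$, and $D-W=Y-Q_0$.
\end{proof}

\begin{remark}\hfill
\begin{itemize}
\item[(i)] The hypothesis on removed states is automatic if $Q_0$ has non-decreasing components, for instance if it is uniform. In that case every $Q_n$ has non-decreasing components, so if $Q_{n-1}$ vanishes at $k$, it vanishes at all states below $k$. If $k$ gained probability in step $n$, then so would all states above $k$, and no state could lose any. This is impossible.
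\item[(ii)] Without the hypothesis, the inequality holds with $4$ in place of $e$. Indeed, $Y$ lies in every $\Acal(p_n)$, so $\|Q_n-Y\|$ is non-increasing. This standard argument is sharp for general nested convex sets. Project $(1,0)\in\R^2$ successively onto the sectors of polar angles $[n\pi/N,\pi]$, $n=1,\dots,N$. The last sector is at distance $1$ from $(1,0)$, while the last point tends to $(-1,0)$ as $N\to\infty$.
\end{itemize}
\end{remark}

\subsection{Consequences for the two agents}

\begin{theorem}\label{two}
Consider a regular orbit of \eqref{scheme}, with $L=L_P$ or $L=L_P^\lambda$. Let $x^*=(Q_A^*,Q_B^*)$ be one of its points or, if it converges, its limit.
\begin{itemize}
\item[(i)] If $Y_\beta\in\Delta^K$ concedes at least as much as $Q_\beta^*$, that is, if $\pi_\beta(Y_\beta)\ge\pi_\beta(Q_\beta^*)$, then
\begin{equation}\label{each}
\psi(Q_\beta^*,Q_\beta^0)\le e\,\psi(Y_\beta,Q_\beta^0).
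\end{equation}
\item[(ii)] For every agreement $(Y_A,Y_B)$, at any price, \eqref{each} holds for at least one of the agents.
\item[(iii)] If $P_A(Q_A^*)=P_B(Q_B^*)=P^*$, then $J(x^*)\le e\,J(Y_A,Y_B)$ for every pair with $P_A(Y_A)\le P^*\le P_B(Y_B)$.
\end{itemize}
\end{theorem}

\begin{proof}
For a point of the orbit, (i) follows from Lemma \ref{orbit} and Theorem \ref{main}. It passes to the limit because $\pi_\beta(Q_\beta(t))$ is non-decreasing in $t$. For (ii), if $P_B(Y_B)\ge P_B(Q_B^*)$, apply (i) to the buyer. Otherwise
\[
P_A(Y_A)\le P_B(Y_B)<P_B(Q_B^*)\le P_A(Q_A^*)
\]
by Lemma \ref{orbit}, and (i) applies to the seller. In (iii), item (i) applies to both agents.
\end{proof}

\subsection{Optimality of the constant}

The examples come from paths with infinitesimal steps. A \emph{concession curve} of an agent is a smooth map $\Gamma:[p_0,p_1]\to\mathrm{int}(\Delta^K)$, with $p_0<p_1$, such that $\pi(\Gamma(p))=p$ and $\Gamma'(p)$ is parallel to $u(p)^\circ$. The next two lemmas are proved in the appendices.

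\begin{lemma}\label{curve}
For every $C<e$ there exist $K$, a claim, a buyer with smooth utility and $w_B=r_B=0$, a concession curve $\Gamma$ of this buyer, and a belief $Y\in\Delta^K$ such that
\[
P_B(Y)>p_1\qquad\text{and}\qquad\psi(\Gamma(p_1),\Gamma(p_0))>C\,\psi(Y,\Gamma(p_0)).
\]
\end{lemma}

A \emph{change of monetary unit} by a factor $h>0$ replaces $F$, $w_\beta$, $r_\beta$ and $U_\beta$ by $hF$, $hw_\beta$, $hr_\beta$ and $hU_\beta(\cdot/h)$. It multiplies all reservation prices by $h$, and so preserves all inequalities between them.

\begin{lemma}\label{shadow}
Fix $\alpha,\lambda,\epsilon,\Phi$ and let $L=L_P$. Let $\Gamma$ be a concession curve of a buyer with smooth utility and $r_B=0$, let $Q_A^0\in\mathrm{int}(\Delta^K)$, and let $\eta>0$. Then there are a seller with exponential utility and a change of monetary unit for which \eqref{scheme} has an orbit in $\mathrm{int}(\Dcal)$ with the following properties. It starts at $(Q_A^0,\Gamma(p_0))$, removes no state, and converges to a pair $(Q_A^*,Q_B^*)$ with equal prices. This pair lies within distance $\eta$ of $(Q_A^0,\Gamma(p_1))$, and $Q_A^*\ne Q_A^0$. In the original unit, $P_A(Q_A^0)=p_1$.
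\end{lemma}

\begin{theorem}\label{sharp}
Fix $\alpha\in(0,1]$, $\lambda\in(0,1)$, $\epsilon>0$ and $\Phi$, and let $L=L_P$. Each of the following occurs for a suitable $K$, claim and pair of agents, along a regular orbit in $\mathrm{int}(\Dcal)$ that converges to an agreement $x^*$.
\begin{itemize}
\item[(i)] Given $C<e$, all three statements of Theorem \ref{two} fail at $x^*$ when $e$ is replaced by $C$.
\item[(ii)] Given $C<\infty$, the value $J(x^*)$ exceeds $C$ times the minimum of \eqref{static} over all agreements. Here one can take $K=2$ and exponential utilities.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\Gamma$ and $Y$ from Lemma \ref{curve}, and apply Lemma \ref{shadow} with $Q_A^0$ uniform. As $\eta\to0$, the seller's final deviation is positive and tends to $0$, while the buyer's tends to $\psi(\Gamma(p_1),\Gamma(p_0))$. The final price satisfies $P^*\le P_A(Q_A^0)<P_B(Y)$. For small $\eta$, the three statements with constant $C$ therefore fail for the belief $Y_B=Y$, the agreement $(Q_A^0,Y)$ and the pair $(Q_A^*,Y)$, respectively.

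(ii) Let $F=(0,1)$ and take a buyer with exponential utility and $w_B=r_B=0$. The segment from $(\frac34,\frac14)$ to $(\frac12,\frac12)$, parametrized by price, is a concession curve. Apply Lemma \ref{shadow} with $Q_A^0=(1-d,d)$, where $0<d<1$. For small $\eta$ we have $J(x^*)\ge(1-\lambda)/32$. On the other hand, the seller's price under the belief $(1,0)$ is at most $0$, while $P_B(Q_B^0)>0$. Hence $((1,0),Q_B^0)$ is an agreement, and its joint deviation is $\lambda d^2$. It remains to take $d$ small.
\end{proof}

\begin{remark}
In item (ii) the loss comes from the way in which the concessions are shared. If a regular orbit converges to an agreement $x^*$ at which the two terms of \eqref{static} are equal, then Theorem \ref{two}(ii) shows that $J(x^*)$ is at most $2e$ times the minimum over all agreements.
\end{remark}

\section{The case of exponential utility functions}\label{exp}

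We call a utility \emph{exponential} if it is a positive multiple of $1-\exp(-\gamma z)$ for some $\gamma>0$. Among strictly concave utilities, these are classically characterized by the absence of wealth effects \cite{Pratt}. The proof below reduces to a form of that property.

\begin{theorem}\label{cara}
For an agent with given utility, wealth and risk level, the following are equivalent.
\begin{itemize}
\item[(i)] The utility is exponential.
\item[(ii)] For every $K$, every claim and every concession path, $Q_N$ is the point of $\Acal(p_N)$ nearest to $Q_0$.
\item[(iii)] The same holds for all claims and all concession paths in $\mathrm{int}(\Delta^3)$ with $N=2$.
\end{itemize}
In particular, if both agents have exponential utilities, then Theorem \ref{two} holds with $1$ in place of $e$.
\end{theorem}

\begin{proof}
Assume (i). Then $u(p)-\exp(\gamma p)u(0)$ is a multiple of $\one$, so every step has the form $Q\mapsto\Pi(Q+\tau u)$ with $\tau\ge0$ and the fixed vector $u=u(p_N)$. In the notation of Lemma \ref{ray}, for $\tau,\tau'\ge0$,
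\[
Q(\tau+\tau')=Q(\tau)+\tau'u-\big(M(\tau+\tau')-M(\tau)\big)\one+\big(Z(\tau+\tau')-Z(\tau)\big).
\]
The last term is non-negative and vanishes on the support of $Q(\tau+\tau')$. By \eqref{kkt}, $Q(\tau+\tau')=\Pi(Q(\tau)+\tau'u)$. Hence $Q_N=\Pi(Q_0+\theta u(p_N))$ for some $\theta\ge0$, and Lemma \ref{step} gives (ii). Clearly (ii) implies (iii).

Assume (iii). Take $X_1<X_2<X_3$ with $V(X_1)<0<V(X_3)$, and an interior belief $Q_1$ with $\pi(Q_1)=0$. For small $\theta>0$ and $p>0$, put
\[
Q_0=Q_1-\theta u(0)^\circ,\qquad Q_2=Q_1-\frac{\ip{u(p)}{Q_1}}{\|u(p)^\circ\|^2}\,u(p)^\circ .
\]
Then $Q_0,Q_1,Q_2$ is an interior concession path with $\pi(Q_2)=p$. By (iii), $Q_2-Q_0$ is parallel to $u(p)^\circ$, and therefore so is $u(0)^\circ$. Thus $\det(\one,u(0),u(p))=0$. Differentiating at $p=0$ shows that the three points $(V(X_k),V'(X_k))$ are collinear. Letting $X_2$ vary, we see that $V'=a-\gamma V$ on $[X_1,X_3]$ for some constants $a$ and $\gamma$. These intervals overlap and exhaust $\R$, so the equation holds on $\R$ with fixed constants. Strict concavity gives $\gamma>0$, and (i) follows.
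\end{proof}

\section{Conclusion}

For the quadratic deviation, an agent on a regular orbit of the bargaining scheme deviates at most $e$ times as much as her concession requires. The factor is optimal, and it drops to $1$ for exponential utilities. The price selected by the scheme may nevertheless be arbitrarily poor for the static problem.

We have not determined the best constant for concession paths in which a removed state is later restored. It lies between $e$ and $4$. Our results also do not cover the scheme with $\alpha<1$ when its projection removes states, or deviation functions other than the quadratic one.

\appendix

\section{Proof of Lemma \ref{curve}}

We first construct a curve in an orthant, and then embed it in a simplex. We may assume that $C>0$.

\emph{Step 1: a curve in an orthant.} Choose $0<s_0<1<s_1<e$ such that $(\sqrt e-\sqrt{s_0})^2>Cs_1$. We claim that there are $m\ge1$, a smooth curve $q:[s_0,e]\to(0,\infty)^m$ and a vector $y$ with $0<y_j\le q_j(e)$ such that, with $c=\ip{q'}{q}$,
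\begin{equation}\label{orthant}
\begin{gathered}
q_j'>0>q_j'',\qquad c'>0,\qquad\ip{q'(s_0)}{y}<c(s_0),\\
\|q(e)-q(s_0)\|^2>C\,\|q(e)-y\|^2 .
\end{gathered}
\end{equation}

For $\kappa\ge2$, we first work in $L^2(\mu)$, where $d\mu=z^{-1/\kappa}dz$ on $(0,\infty)$. Define
\[
q(s)(z)=s\left(1+(sz)^\kappa\right)^{-1/\kappa},\qquad y=q(e)-q(s_1).
\]
The derivative $q'(s)(z)=(1+(sz)^\kappa)^{-1-1/\kappa}$ is positive, and its derivative in $s$ is negative. A change of variable gives $c(s)=c(1)s^{1/\kappa}$, so $c'>0$.

As $\kappa\to\infty$, we have $q(s)(z)\to\min\{s,1/z\}$ and $q'(s)(z)\to1_{\{z<1/s\}}$ for almost every $z$. Moreover $q(s)(z)\le\min\{s,1/z\}$, $q'(s)(z)\le\min\{1,(sz)^{-2}\}$ and $z^{-1/\kappa}\le\max\{1,z^{-1/2}\}$. By dominated convergence,
\[
\|q(s)\|^2\to2s,\qquad c(s_0)\to1,\qquad\ip{q'(s_0)}{y}\to\int_{s_1}^e\frac{ds}s<1 .
\]
Since $q(e)-y=q(s_1)$, the triangle inequality and the choice of $s_0,s_1$ show that \eqref{orthant} holds in $L^2(\mu)$ for large $\kappa$.

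Fix such a $\kappa$. The integrands of all the integrals in \eqref{orthant}, including that of $c'(s)$, are jointly continuous and $O(\min\{1,z^{-2}\})$, uniformly for $s\in[s_0,e]$. The integrals are therefore approximated by finite Riemann sums, uniformly in $s$. So the strict inequalities persist for some measure $\sum_{j=1}^m\mu_j\delta_{z_j}$ with $\mu_j,z_j>0$. Setting $q_j(s)=\sqrt{\mu_j}\,q(s)(z_j)$ and $y_j=q_j(e)-q_j(s_1)$ proves the claim.

\emph{Step 2: the utility.} Let $f$ be smooth with $f'>0$ on $[s_0,e]$. The second derivative of $z\mapsto f(z^{1/b})$ at $z=s^b$ has the sign of $sf''(s)-(b-1)f'(s)$, which is negative for large $b$. Hence we can fix $b$ such that the functions
\[
\varphi_0(z)=c(z^{1/b}),\qquad\varphi_j(z)=-q_j'(z^{1/b}),\quad j=1,\dots,m,
\]
have positive first and negative second derivatives on $[z_-,z_+]=[s_0^b,e^b]$. Choose $\Lambda>z_+-z_-$ so large that
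\begin{equation}\label{slopes}
\varphi_j'(z_+)>\frac{-\varphi_j(z_+)}{\Lambda-z_++z_-}>0,\qquad j=1,\dots,m .
\end{equation}
For positive integers $n_1,\dots,n_m$ and $\delta>0$, define $V$ on $m+1$ disjoint intervals by
\begin{align*}
V(j\Lambda+z)&=\delta\varphi_0(z)+n_j^{-1/2}\varphi_j(z),\qquad j=1,\dots,m,\\
V((m+1)\Lambda+z)&=\delta\varphi_0(z),
\end{align*}
where $z\in[z_-,z_+]$. On each interval, $V'>0>V''$.

Consider the gap after the $j$-th interval and three slopes: that of $V$ at its left end, that of the chord across it, and that of $V$ at its right end. Let the ratios $n_i/n_{i+1}$ and the number $\delta\sqrt{n_m}$ tend to zero. After multiplication by $\sqrt{n_j}$, the three slopes tend to the three members of \eqref{slopes}. We can thus fix the $n_j$, and then $\delta$, so that the three slopes are strictly decreasing at every gap and
\begin{equation}\label{mass}
\delta\sum_j\sqrt{n_j}\,q_j(e)<1 .
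\end{equation}
On each gap we may now continue $V'$ smoothly, with negative derivative and with the integral required to match the values of $V$. Continuing also on the two unbounded intervals, we obtain a smooth function on $\R$ with $V'>0>V''$, $V'(-\infty)=\infty$ and $V'(\infty)=0$. It tends to $-\infty$ at $-\infty$ and is positive on the last interval, so it has a zero $z_*$. The function $U_B=V(\cdot+z_*)$ satisfies the Inada conditions.

\emph{Step 3: the claim and the curve.} Take $m+1$ groups of states, of sizes $n_1,\dots,n_m$ and $n$. Let $F=j\Lambda-z_*$ on the $j$-th group, and let $w_B=r_B=0$. The vector $u(p)$ then equals $V(j\Lambda-p)$ on the $j$-th group.

For $\xi\in\R^m$, let $T(\xi)\in\R^K$ equal $\delta\xi_j/\sqrt{n_j}$ on each state of the group $j\le m$, with the remaining mass $1-\delta\sum_j\sqrt{n_j}\,\xi_j$ spread evenly over the last group. Direct computation gives
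\begin{align}
\ip{u(-s^b)}{T(\xi)}&=\delta\big(c(s)-\ip{q'(s)}{\xi}\big),\label{embed}\\
\|T(\xi)-T(\tilde\xi)\|^2&=\delta^2\ip{\xi-\tilde\xi}{G_n(\xi-\tilde\xi)},\label{metric}
\end{align}
where $G_n$ is the identity plus the matrix with entries $\sqrt{n_in_j}/n$. The vector $u(-s^b)^\circ$ is constant on groups, so it is tangent to the range of $T$. By \eqref{embed} and \eqref{metric}, it corresponds to a multiple of $G_n^{-1}q'(s)$.

Let $\xi^{(n)}$ be the solution on $[s_0,e]$ of the linear differential equation
\[
\xi'=\frac{c'-\ip{q''}{\xi}}{\ip{q'}{G_n^{-1}q'}}\,G_n^{-1}q',\qquad\xi(e)=q(e).
\]
Along this solution $c-\ip{q'}{\xi}$ is constant, hence zero. If $G_n$ is replaced by the identity, the solution is $q$, because $c'=\|q'\|^2+\ip{q''}{q}$. Thus $\xi^{(n)}\to q$ uniformly as $n\to\infty$.

For large $n$, \eqref{mass} and \eqref{embed} now show that $\Gamma(-s^b)=T(\xi^{(n)}(s))$ defines a concession curve, with $p_0=-e^b$ and $p_1=-s_0^b$. By \eqref{mass}, $Y=T(y)$ is a belief. By \eqref{orthant}, \eqref{embed} and \eqref{metric}, it satisfies the two required inequalities when $n$ is large. \qed

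\section{Proof of Lemma \ref{shadow}}

We choose a seller whose price hardly responds to her belief, and a monetary unit in which all steps are short. Prices are written in the original unit, and neighborhoods are taken in the affine hull of $\Dcal$. We may assume that the closed $2\eta$-neighborhood $\mathcal N$ of $\{Q_A^0\}\times\Gamma([p_0,p_1])$ lies in $\mathrm{int}(\Dcal)$.

For large $\gamma$, let $U_A(z)=(1-\exp(-\gamma z))/\gamma$ and $w_A=0$, and define $r_A$ by
\[
1+\gamma r_A=E_{Q_A^0}[\exp(\gamma(F-p_1))].
\]
Since $r_B=0$ and $\Gamma(p_1)$ is interior, we have $p_1<\max_kF_k$. Hence $r_A\ge0$ for large $\gamma$. By \eqref{price},
\[
P_A(Q)=p_1+\frac1\gamma\ln\frac{E_Q[\exp(\gamma F)]}{E_{Q_A^0}[\exp(\gamma F)]}.
\]
Thus $P_A(Q_A^0)=p_1$, and the $k$-th partial derivative of this expression lies between $0$ and $1/(\gamma Q_k)$. In what follows, $c$ denotes constants independent of $\gamma$ and $h$, and $c_\gamma$ denotes constants independent of $h$. On $\mathcal N$,
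\begin{equation}\label{inert}
\|(\nabla\pi_A)^\circ\|\le c/\gamma,\qquad\|(\nabla\pi_B)^\circ\|\ge1/c .
\end{equation}

After a change of monetary unit by a factor $h\le1$, equation \eqref{affine} reads
\begin{equation}\label{small}
Q_\beta'=Q_\beta-\kappa_\beta\,h\,\Phi'\big(h(P_B'-P_A')\big)\,\nabla\pi_\beta(Q_\beta')^\circ,\qquad\beta=A,B .
\end{equation}
On $\mathcal N$ the last term has norm at most $c_\gamma h$. Suppose that $x(0),\dots,x(t)$ have been constructed from \eqref{small} and lie within distance $\eta$ of $\{Q_A^0\}\times\Gamma([p_0,p_1])$. For small $h$, Brouwer's theorem on the ball of radius $\eta$ around $x(t)$ gives a solution $x(t+1)$ of \eqref{small}, at distance at most $c_\gamma h\le\alpha\eta$ from $x(t)$. The affine projection of the bracket in \eqref{scheme} is $x(t)+(x(t+1)-x(t))/\alpha$, which lies in $\mathcal N$. So no state is removed and \eqref{scheme} holds. The proof of Lemma \ref{orbit} gives
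\[
p_0\le P_B(t)\le P_B(t+1)\le P_A(t+1)\le P_A(t)\le p_1 .
\]

Write $p=P_B(t)$ and $p'=P_B(t+1)$. The buyer's step is the orthogonal projection, within the affine hull of $\Delta^K$, onto the hyperplane $\ip{u(p')}{Q}=0$. This hyperplane contains $\Gamma(p')$ and is orthogonal to $\Gamma'(p')$. It follows that $\Gamma(p)$ is projected to a point within $c(p'-p)^2$ of $\Gamma(p')$. Projections are non-expansive, and the price increments are at most $c_\gamma h$ and sum to at most $p_1-p_0$. Adding the errors, we obtain
\begin{equation}\label{buyer}
\|Q_B(t+1)-\Gamma(P_B(t+1))\|\le c_\gamma h .
\end{equation}
The length of the buyer's step is
\[
\frac{\ip{u(p)-u(p')}{Q_B(t)}}{\|u(p')^\circ\|}\le c\,(p'-p).
\]
By \eqref{inert} and \eqref{small}, the seller's step has length at most $c(p'-p)/\gamma$. Hence
\begin{equation}\label{seller}
\|Q_A(t+1)-Q_A^0\|\le c/\gamma .
\end{equation}
The constants do not depend on $t$. If we choose $\gamma$ large and then $h$ small, \eqref{buyer} and \eqref{seller} allow the construction to continue for all $t$.

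The step lengths are summable, so the orbit converges to a pair $(Q_A^*,Q_B^*)$. Passing to the limit in \eqref{small} shows that the two prices coincide there. By \eqref{inert} and \eqref{seller}, the common price is within $c/\gamma^2$ of $p_1$. By \eqref{buyer} and \eqref{seller}, the limit is therefore within $\eta$ of $(Q_A^0,\Gamma(p_1))$ when $\gamma$ is large and $h$ is small.

Finally, the factor $\Phi'$ in \eqref{small} is non-zero in the first step, since otherwise $x(1)=x(0)$ would have equal prices. By Lemma \ref{step}, $P_A(1)<P_A(0)$, and so $Q_A^*\ne Q_A^0$. \qed

\begin{thebibliography}{99}

\bibitem{APXY1} N. Azevedo, D. Pinheiro, S. Z. Xanthopoulos and A. N. Yannacopoulos, On a variational sequential bargaining pricing scheme, \emph{Optimization} 62 (2013), 1501--1524.

\bibitem{APXY2} N. Azevedo, D. Pinheiro, S. Z. Xanthopoulos and A. N. Yannacopoulos, Contingent claim pricing through a continuous time variational bargaining scheme, \emph{Ann. Oper. Res.}, doi:10.1007/s10479-015-2089-9.

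\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BPPXY} L. Boukas, D. Pinheiro, A. A. Pinto, S. Z. Xanthopoulos and A. N. Yannacopoulos, Behavioural and dynamical scenarios for contingent claims valuation in incomplete markets, \emph{J. Difference Equ. Appl.} 17 (2011), 1065--1084.

\bibitem{DT} Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.} 145 (2014), 451--482.

\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, \emph{J. Mach. Learn. Res.} 22 (2021), arXiv:1908.01089.

\bibitem{GMP} S. Gupta, H. Mortagy and S. Pokutta, A unifying perspective on descent directions for constrained minimization and switching criteria, arXiv:2006.08426.

\bibitem{KXY} C. Kountzakis, S. Z. Xanthopoulos and A. N. Yannacopoulos, Minimum regret pricing of contingent claims in incomplete markets, in \emph{Dynamics, Games and Science I}, Springer, 2011.

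\bibitem{Lancaster} H. O. Lancaster, The Helmert matrices, \emph{Amer. Math. Monthly} 72 (1965), 4--12.

\bibitem{Moreau} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, \emph{J. Differential Equations} 26 (1977), 347--374.

\bibitem{PPXY} D. Pinheiro, A. A. Pinto, S. Z. Xanthopoulos and A. N. Yannacopoulos, A projected gradient dynamical system modeling the dynamics of bargaining, arXiv:1105.1767 (2011).

\bibitem{Pratt} J. W. Pratt, Risk aversion in the small and in the large, \emph{Econometrica} 32 (1964), 122--136.

\bibitem{WZX} Y. Wei, Z. Zhu and Y. Xia, A same-radius guarantee for projected gradient descent in convex optimization, arXiv:2612.29890 (2026).

\bibitem{WBTY} J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu, Benefits of early stopping in gradient descent for overparameterized logistic regression, \emph{Proc. ICML} (2025), arXiv:2502.13283.

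\end{thebibliography}

\end{document}
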